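# A SHORT PROOF OF KESTEN'S THEOREM ON ACCELERATED STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## 1. Summary

In Kesten's procedure [4] for approximating a number $\theta$, the step factor $b_n$ moves to the next term of a given sequence $\{a_k\}$ only when the iterates $X_n$ halt or reverse direction. His Theorem 1 asserts that $X_n\to\theta$ with probability one. Its main assumptions are a drift towards $\theta$ of Dvoretzky's type [3], centered errors of bounded conditional variance, $\sum a_k=\infty$, $\sum a_k^2<\infty$, and a lower bound on the chance of moving in either direction near $\theta$.

We give a short proof. A count of the reversals shows that $b_n^2$ is summable over *all* the times at which $X_n$ is near $\theta$. At the remaining times the drift eventually outweighs the variance of the errors. One supermartingale inequality then gives convergence, so there is no need to show first that the process returns to $\theta$ and then that it stays there. From probability theory we use only the convergence theorems for martingales and supermartingales. Kesten's assumptions that $\{a_k\}$ is monotone and that the expansion terms $\beta_n$ are summable turn out to be unnecessary.

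We take the condition near $\theta$ in the form Kesten uses in his proof, namely on a neighborhood that does not depend on $n$. His printed condition, read literally, lets the neighborhood shrink with $n$. An example in Section 3 shows that the theorem is false under that reading.

## 2. Statement of the theorem

Fix a real number $\theta$, positive numbers $a_1,a_2,\dots$, and measurable functions $T_n:\mathbb R^n\to\mathbb R$. Starting from random variables $X_1,Y_1,Y_2,\dots$, put

$$X_{n+1}=T_n(X_1,\dots,X_n)+b_nY_n,\qquad b_n=a_{t(n)}.\tag{1}$$

Here $t(1)=1$ and $t(n+1)=t(n)+J_n$, where $J_1=1$ and

$$J_n=\mathbf 1\{(X_{n+1}-X_n)(X_n-X_{n-1})\le 0\}\qquad(n\ge2).\tag{2}$$

The same rule defines $t(n)$ and $b_n$ for any real sequence $x_1,x_2,\dots$. We write $P_n$ and $E_n$ for probability and expectation given $X_1,\dots,X_n$. The symbols $\alpha_n,\beta_n,\gamma_n$ stand for nonnegative functions of $x_1,\dots,x_n$, and arguments are usually omitted.

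**THEOREM 1.** *Suppose that along every real sequence $x_1,x_2,\dots$*

$$|T_n-\theta|\le\begin{cases}(1+\beta_n)|x_n-\theta|-\gamma_n&\text{if }(T_n-\theta)(x_n-\theta)>0,\\ \alpha_n&\text{otherwise,}\end{cases}\tag{3}$$

$$\alpha_n\to0\quad\text{if }t(n)\to\infty,\tag{4}$$

$$\beta_n|x_n-\theta|/b_n\to0,\tag{5}$$

*and that for each $\delta>0$ there is a constant $\rho(\delta)>0$ with*

$$\gamma_n\ge\rho(\delta)\,b_n\quad\text{whenever }|x_n-\theta|\ge\delta.\tag{6}$$

*Suppose also that*

$$\sum a_k=\infty,\qquad\sum a_k^2<\infty,\tag{7}$$

*and that, for some positive constants $\sigma,\xi,\zeta,n_0$, with probability 1,*

$$E_nY_n=0,\qquad E_nY_n^2\le\sigma^2,\tag{8}$$

$$\min\big(P_n\{X_{n+1}\ge X_n\},\,P_n\{X_{n+1}<X_n\}\big)\ge\zeta\quad\text{if }n\ge n_0,\ \ 0<|X_n-\theta|\le\xi.\tag{9}$$

*Then $X_n\to\theta$ with probability 1.*

We mark the formula numbers of [4] with a K. Conditions (3), (6) and (8) are (K6), (K10) and (K12). Conditions (4) and (5) are (K7) and (K8) without uniformity, and (7) is (K11) without monotonicity. Condition (K9), on $\sum\beta_n$, is dropped. Finally, (9) is (K36), the form in which (K13) is used in [4]. It amounts to (K13) with the two limits interchanged.

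Kesten's proof uses eight lemmas and several auxiliary processes. It first establishes $\liminf|X_n-\theta|=0$, and then bounds the chance of escaping from a neighborhood of $\theta$. Kushner and Gavin [5], Delyon and Juditsky [2], Plakhov and Cruz [6], and Cruz [1] extend the rule to other root-finding and minimization procedures. The proof in [1], which follows [6] and assumes independent, identically distributed errors, has the same two stages and seven lemmas. We have compared proofs directly only with [1] and [4], and we know of no later proof of the theorem for general $T_n$.

Several ingredients below are borrowed. Lemma 4 is due to Robbins and Siegmund [7], and the use of the squared distance to a ball about $\theta$ comes from their proof of Dvoretzky's theorem. The separate treatment of bounded $t(n)$, and the dominance of the drift away from $\theta$, appear in Kesten's Lemmas 3 and 4. Our Lemma 1 is related to (K38), which controls the step factors up to the first exit from a neighborhood of $\theta$. The simplification comes from making that count over all visits at once and inserting it in inequality (12).

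**PROOF OF CONVERGENCE.** Translate so that $\theta=0$. "Eventually" will mean for all $n$ beyond an index that may depend on the sample path.

**LEMMA 1.** *With probability 1, $\ \sum b_n^2\,\mathbf 1\{|X_n|\le\xi\}<\infty$.*

**PROOF.** If $X_n>X_{n-1}$, then $X_{n+1}<X_n$ forces $J_n=1$. If $X_n\le X_{n-1}$, then $X_{n+1}\ge X_n$ does. So (9) gives $E_nJ_n\ge\zeta$ when $n\ge n_0$ and $0<|X_n|\le\xi$. Since $t(n)$ leaves each value at most once,

$$\zeta\,E\sum_{n\ge n_0}b_n^2\,\mathbf 1\{0<|X_n|\le\xi\}\ \le\ E\sum_n b_n^2J_n\ \le\ \sum_k a_k^2<\infty .$$

While $t(n)$ keeps one value, $X_n$ is strictly monotone and so vanishes at most once. Hence the terms with $X_n=0$ add at most $\sum a_k^2$. ∎

**LEMMA 2.** *Let $\delta>0$ and $c=\tfrac12\rho(\delta/2)$. On every path, eventually, $T_nX_n>0$ implies*

$$|T_n|\le\max(\delta,\ |X_n|-cb_n).\tag{10}$$

**PROOF.** The $b_n$ are bounded, so (5) gives $\beta_n|X_n|\le\min(\delta/2,\,cb_n)$ eventually. Take such an $n$ with $T_nX_n>0$. If $|X_n|<\delta/2$, then (3) gives $|T_n|\le\delta$. Otherwise (3) and (6) give $|T_n|\le|X_n|+cb_n-2cb_n$. ∎

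**LEMMA 3.** *With probability 1, $t(n)\to\infty$.*

**PROOF.** By (1), $Y_n$ is a function of $X_1,\dots,X_{n+1}$. By (8), the partial sums of $\sum Y_n/n$ therefore form an $L^2$-bounded martingale. They converge with probability 1, and Kronecker's lemma gives $(Y_1+\dots+Y_n)/n\to0$.

Take a path on which this limit and the conclusion of Lemma 1 hold, and suppose that $t(n)$ is bounded. Eventually $X_n$ is monotone and $b_n$ equals a constant $b>0$. By Lemma 1, $|X_n|>\xi$ eventually. Say $X_n>\xi$ eventually, the case $X_n<-\xi$ being symmetric.

Lemma 2 with $\delta=\xi/2$ shows that eventually $T_n\le X_n-\eta$, where $\eta=\min(\xi/2,\,cb)>0$. (When $T_n\le0$ this is trivial.) Thus $X_{n+1}-X_n\le-\eta+bY_n$ eventually. Summing gives $X_n\to-\infty$, a contradiction. ∎

The last lemma is standard, and we include its proof for completeness.

**LEMMA 4** (Robbins and Siegmund). *Let $V_n,A_n,B_n$ be finite nonnegative measurable functions of $X_1,\dots,X_n$, with $E_nV_{n+1}<\infty$. Suppose that, with probability 1, $\sum A_n<\infty$ and eventually*

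$$E_nV_{n+1}\le V_n-B_n+A_n .$$

*Then, with probability 1, $V_n$ has a finite limit and $\sum B_n<\infty$.*

**PROOF.** Replacing $A_n$ by $(E_nV_{n+1}-V_n+B_n)^+$ preserves summability and makes the inequality hold for all $n$. Put $W_n=V_n-V_1+\sum_{j<n}(B_j-A_j)$. For a positive integer $m$, let $\nu$ be the first $n$ with $V_1+A_1+\dots+A_n>m$. Then $W_{\min(n,\nu)}$ is a supermartingale that starts at $0$ and is bounded below by $-m$, so it converges with probability 1. Almost every path has $\nu=\infty$ for some $m$. Hence $V_n+\sum_{j<n}B_j$ has a finite limit, and both assertions follow because $V_n,B_n\ge0$. ∎

**PROOF OF THEOREM 1.** Fix $0<\delta<\xi$, take $c$ from Lemma 2, and put $K=c^2+\sigma^2$. Let $d(x)=(|x|-\delta)^+$ be the distance from $x$ to $[-\delta,\delta]$, and write $d_n=d(X_n)$. If $p_n$ is the point of this interval nearest to $T_n$, then $d_{n+1}\le|T_n-p_n+b_nY_n|$. So by (8),

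$$E_nd_{n+1}^2\le d(T_n)^2+\sigma^2b_n^2<\infty.\tag{11}$$

The following statements hold with probability 1. By Lemma 3, $t(n)$ runs through all the positive integers, so (4) and (7) give

$$\alpha_n\to0,\qquad b_n\to0,\qquad \sum b_n=\infty .$$

By (3) and Lemma 2, inequality (10) therefore holds eventually, whatever the sign of $T_nX_n$. It gives $d(T_n)\le(d_n-cb_n)^+$, and (11) yields

$$E_nd_{n+1}^2\le d_n^2-2cb_nd_n+Kb_n^2 .$$

Eventually $Kb_n\le c(\xi-\delta)$, and then $Kb_n^2\le cb_nd_n$ whenever $|X_n|>\xi$. Hence, eventually,

$$E_nd_{n+1}^2\le d_n^2-cb_nd_n+Kb_n^2\,\mathbf 1\{|X_n|\le\xi\}.\tag{12}$$

The last term is summable by Lemma 1. By Lemma 4, $d_n$ converges and $\sum b_nd_n<\infty$. Since $\sum b_n=\infty$, the limit is $0$, that is, $\limsup|X_n|\le\delta$. Letting $\delta\to0$ through a sequence completes the proof. ∎

## 3. Applications

*Accelerated Robbins-Monro procedure.* Theorem 1 gives Kesten's Theorem 2 without the assumption $a_{k+1}\le a_k$.

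**THEOREM 2.** *With $b_n$ as above, let*

$$X_{n+1}=X_n-b_n(M(X_n)-\alpha)+b_nY_n,$$

*where $M$ is measurable and, given $X_1,\dots,X_n$ with $X_n=x$, the error $Y_n$ has the law of a random variable $Y(x)$. Assume (7), (8), and*

$$(x-\theta)(M(x)-\alpha)>0\quad\text{for }x\ne\theta,$$

$$\inf_{|x-\theta|\ge\delta}|M(x)-\alpha|>0\quad\text{for each }\delta>0,$$

$$|M(x)-\alpha|\le C+D|x-\theta|\quad\text{for some positive constants }C,D.$$

*Assume also that $P\{Y(x)\ge M(x)-\alpha\}$ is bounded away from $0$ and $1$ for $x\ne\theta$ in a neighborhood of $\theta$. Then $X_n\to\theta$ with probability 1.*

**PROOF.** We follow the reduction in [4]. Let $T_n=x_n-b_n(M(x_n)-\alpha)$ and

$$\alpha_n=Cb_n+(Db_n-1)^+|x_n-\theta|,\qquad\beta_n=0,\qquad\gamma_n=b_n|M(x_n)-\alpha| .$$

In the first case of (3), $|T_n-\theta|=|x_n-\theta|-\gamma_n$. In the second, $|T_n-\theta|=\gamma_n-|x_n-\theta|\le\alpha_n$. If $t(n)\to\infty$, then $b_n\to0$ and eventually $\alpha_n=Cb_n$, which gives (4). Conditions (5), (6) and (9) are immediate from the assumptions. ∎

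We return to the form of (9). As printed, (K13) asks only that

$$\liminf_{n\to\infty}\ \lim_{\tau\to0}\ \inf_{0<|x_n-\theta|\le\tau}P\{X_{n+1}\ge X_n\mid X_1=x_1,\dots,X_n=x_n\}>0,\tag{13}$$

together with the same inequality for $X_{n+1}<X_n$. The infimum is also taken over $x_1,\dots,x_{n-1}$. In Theorem 2 these probabilities do not depend on $n$, so the order of the limits is immaterial. In Theorem 1 it matters.

**EXAMPLE.** *Condition (9) cannot be replaced by the two inequalities (13), even if all the other hypotheses of Kesten's Theorem 1 are kept.*

Let $\theta=0$, let $X_1$ be standard normal, and take

$$a_k=\frac1{k+1},\qquad T_n=(1-b_n)x_n,\qquad\alpha_n=\beta_n=0,\qquad\gamma_n=b_n|x_n| .$$

Given the past, let $Y_n$ equal $1/b_n$ or $-1/b_n$ with probability $b_n^2/2$ each, and $0$ otherwise. Then (K6)–(K12) hold with $\rho(\delta)=\delta$ and $\sigma=1$. With probability 1 every $X_n$ is irrational, hence nonzero.

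If $Y_m=\dots=Y_{n-1}=0$, then $X_m,\dots,X_n$ is strictly monotone, so $t(n)\le m+1$ and $b_n\ge a_{m+1}$. Consequently

$$P\{Y_m=\dots=Y_{m+j-1}=0\}\le(1-a_{m+1}^2)^j\to0\qquad(j\to\infty).$$

Thus, with probability 1, $|X_{n+1}-(1-b_n)X_n|=1$ infinitely often, and $X_n$ does not tend to $0$.

Since $P\{X_n=0\}=0$, we can choose $0<\tau_n<1$ with $\sum P\{|X_n|\le\tau_n\}\le\frac12$. Now modify the process: when $|x_n|\le\tau_n$, let $Y_n=\pm1$ with probability $\frac12$ each. Conditions (K6)–(K12) still hold. For $|x_n|\le\tau_n$ the increment $b_n(Y_n-x_n)$ has the sign of $Y_n$, so both iterated limits in (13) equal $\frac12$.

The two processes can be constructed to agree up to the first $n$ with $|X_n|\le\tau_n$, and with probability at least $\frac12$ there is no such $n$. The modified process therefore fails to converge to $0$ with probability at least $\frac12$.

*Accelerated Kiefer-Wolfowitz procedure.* As Kesten points out, his version of this procedure, which has a fixed spacing $u>0$, is a special case of the preceding one. It has $\alpha=0$, regression function $M(x-u)-M(x+u)$, and errors $Y(x-u)-Y(x+u)$. Whenever the assumptions of Theorem 2 hold for these, it converges to $\theta$ with probability 1, again without monotonicity of $\{a_k\}$.

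## REFERENCES

[1] P. Cruz, "Almost sure convergence and asymptotical normality of a generalization of Kesten's stochastic approximation algorithm for multidimensional case," arXiv:1105.5231, 2011.

[2] B. Delyon and A. Juditsky, "Accelerated stochastic approximation," *SIAM J. Optim.*, Vol. 3 (1993), pp. 868–881.

[3] A. Dvoretzky, "On stochastic approximation," *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, University of California Press, 1956, pp. 39–55.

[4] H. Kesten, "Accelerated stochastic approximation," *Ann. Math. Stat.*, Vol. 29 (1958), pp. 41–59.

[5] H. J. Kushner and T. Gavin, "Extensions of Kesten's adaptive stochastic approximation method," *Ann. Statist.*, Vol. 1 (1973), pp. 851–861.

[6] A. Plakhov and P. Cruz, "A stochastic approximation algorithm with step-size adaptation," *J. Math. Sci.*, Vol. 120 (2004), pp. 964–973.

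[7] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," *Optimizing Methods in Statistics* (J. S. Rustagi, ed.), Academic Press, 1971, pp. 233–257.
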